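# Coresets for Data Discretization Are Cubic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *data discretization* problem, each point of a set $P\subseteq\{0,\dots,N\}^d$ is rounded to its nearest point in a lattice $\Lambda\subset\mathbb R^d$, at total cost $\sum_{p\in P}\operatorname{dist}(p,\Lambda)^2$. For $d=1$, Maalouf, Tukan, Price, Kane and Feldman (2022) used a sum of squared sines in place of the rounding error, and proved that it has coresets of polylogarithmic size. For the sine cost, $O(d\log N/\varepsilon^2)$ points are now known to suffice in every dimension.

We prove that the rounding cost itself requires many more. Unless $\varepsilon$ is exponentially small in a power of $d$, the worst-case size of an $\varepsilon$-coreset is $d^3/\varepsilon^2$, up to factors polylogarithmic in $dN/\varepsilon$. The lower bound holds for Boolean inputs, and also for the number of bits in an arbitrary sketch. Even a coreset that may distort the cost by a factor of $d^{o(1)}$ needs $d^{3-o(1)}$ points.

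## 1 INTRODUCTION AND MOTIVATION

**Data discretization** replaces each input point by a nearby point of a coarse grid that is fitted to the data. Maalouf et al. (2022) choose such a grid for integers $P\subseteq\{1,\dots,N\}$ by minimizing
$$\sum_{p\in P}\sin^2(2\pi pc/N),$$
plus a regularizer, over the feasible frequencies $c$. They then round each point to the nearest root of the fitted wave. The roots form the lattice $\frac{N}{2c}\mathbb Z$. After a scaling that depends only on $c/N$, each summand is within a factor of $\pi^2/4$ of the squared rounding error. Their main theorem compresses $P$ to polylogarithmically many weighted points while preserving the cost of every frequency.

**Higher dimensions.** That paper sketches an extension of the sine cost to vectors, and lists high-dimensional inputs and quantization among its directions for future work. In $\mathbb R^d$, rounding to a grid becomes lattice quantization (Conway and Sloane, 1999). For a full-rank lattice $\Lambda\subset\mathbb R^d$, its cost is
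$$\operatorname{cost}(P,\Lambda)=\sum_{p\in P}D(p,\Lambda),\qquad D(p,\Lambda)=\min_{y\in\Lambda}\|p-y\|^2. \tag{1}$$
We determine how far the compression extends to (1).

### 1.1 Coresets

A coreset is a weighted subset of the input that approximates its cost for every query. Several costs related to (1) have coresets of size linear in the dimension.

Squared distances to subspaces are preserved by $O(d/\varepsilon^2)$ points (Batson et al., 2012). The weights of a $d$-dimensional binary linear code are preserved by nearly $d/\varepsilon^2$ coordinates (Khanna et al., 2024). Basu et al. (2026) proved that Cayley graphs of an abelian group of order $M$ have spectral sparsifiers with $O(\varepsilon^{-2}\log M)$ generators, and that the factor $\log M$ is necessary. Applied to $\mathbb Z_N^d$ with generators $\pm2p$, their theorem gives coresets of size $O(d\log N/\varepsilon^2)$ for $\sum_p\sin^2(2\pi\langle p,c\rangle/N)$, where $c\in\mathbb Z_N^d$.

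These results do not settle (1). A sum of squared sines is a squared Hilbert distance, whereas the torus $\mathbb R^d/\Lambda$ may need distortion $\Omega(\sqrt d)$ to embed in Hilbert space (Khot and Naor, 2006). We know of no earlier polynomial upper bound for (1), and of no lower bound superlinear in $d$.

**Sensitivity framework.** The standard upper bound on coreset size is roughly the total sensitivity, times the dimension of the query space, divided by $\varepsilon^2$ (Langberg and Schulman, 2010; Feldman and Langberg, 2011). This product can be wasteful. Subspaces have total sensitivity at most $d$ and about $d^2$ parameters, yet their coresets have linear size. Lattices have nearly the same two quantities, and we show that for them the product is necessary.

### 1.2 Our Contribution

Here $\tilde\Omega$ and $\tilde O$ hide factors polylogarithmic in $d/\varepsilon$. Theorem 3 gives the precise statements.

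(i) Some inputs need $\tilde\Omega(d^3\log(2N)/\varepsilon^2)$ points in every $\varepsilon$-coreset. Every sketch needs as many bits.

(ii) Some inputs need $\tilde\Omega(d^3\log(2N)/K^6)$ points in every coreset of distortion $K$.

(iii) Every input has an $\varepsilon$-coreset of size $\tilde O(d^3\log^2(2N)/\varepsilon^2)$. Thus the exponents of $d$ and $\varepsilon$ in the size bound of (i) are optimal.

## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $|g|$ for the Hamming weight of a binary vector $g$. All lattices have full rank. For weights $v:S\to[0,\infty)$, put $\operatorname{cost}_v(S,\Lambda)=\sum_{p\in S}v(p)D(p,\Lambda)$.

**Definition 1 (Coresets and sketches).** Let $S\subseteq P$. The pair $(S,v)$ is an *$\varepsilon$-coreset* if, for every lattice $\Lambda$,
$$|\operatorname{cost}_v(S,\Lambda)-\operatorname{cost}(P,\Lambda)|\le\varepsilon\operatorname{cost}(P,\Lambda).$$
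It is a *coreset of distortion $K$* if $\operatorname{cost}(P,\Lambda)\le\operatorname{cost}_v(S,\Lambda)\le K\operatorname{cost}(P,\Lambda)$ for every $\Lambda$.

An *$\varepsilon$-sketch* is a randomized encoding of the sets $P\subseteq\{0,\dots,N\}^d$ by bit strings of a fixed length. For each $P$, with probability at least $2/3$, the string and the random coins must yield $(1\pm\varepsilon)$-estimates of $\operatorname{cost}(P,\Lambda)$ for all $\Lambda$ simultaneously.

The upper bound uses the following theorem.

**Theorem 2 (Seysen, 1993).** There is an integer $\kappa=\exp(O(\log^2(2d)))$ such that every lattice in $\mathbb R^d$ has a basis $b_1,\dots,b_d$ whose dual basis satisfies $\|b_j\|\,\|b_j^*\|\le\kappa$ for all $j$.

The lower bound uses the Gilbert–Varshamov bound in the following form. For every $n\ge1$ there is a linear map
$$E_n:\mathbb F_2^n\to\mathbb F_2^{8n}\quad\text{with}\quad |E_n(y)|\ge2n\ \text{ for all }y\ne0. \tag{2}$$
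Indeed, by Hoeffding's inequality a random linear map fails on a given $y\neq 0$ with probability at most $e^{-n}$, and $2^ne^{-n}<1$.

**Problem statement.** How large must a coreset for (1) be, in the worst case over $P\subseteq\{0,\dots,N\}^d$?

## 3 CORESET SIZE FOR DATA DISCRETIZATION

**Theorem 3 (Main result).** There is an absolute constant $c>0$ such that the following hold for all integers $d\ge2$ and $N\ge1$.

1. If $0<\varepsilon\le1/80$ and $\log^5(d/\varepsilon)\le cd$, then there is $P\subseteq\{0,\dots,N\}^d$ for which every $\varepsilon$-coreset has size at least
$$\frac{c\,d^3\log(2N)}{\varepsilon^2\log^{15}(d/\varepsilon)}.$$
Every $\varepsilon$-sketch has at least this many bits.

2. If $K\ge1$ and $K^2\log^4d\le cd$, then there is $P\subseteq\{0,\dots,N\}^d$ for which every coreset of distortion $K$ has size at least
$$\frac{c\,d^3\log(2N)}{K^6\log^{13}d}.$$

3. For every $\varepsilon\in(0,1)$, every $P\subseteq\{0,\dots,N\}^d$ has an $\varepsilon$-coreset of size
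$$O\!\left(\frac{d^3\log(dN)}{\varepsilon^2}\Big(\log\frac{N}{\varepsilon}+\log^2d\Big)\right).$$

The idea behind the lower bounds is as follows. We construct a block of about $d^2$ points whose span modulo 2 has only polylogarithmic dimension, and on which distances to lattices can nevertheless express every Boolean function. There is room for about $d$ such blocks. A lattice can query one block while containing all the others, so a coreset must represent each block separately.

Section 3.1 gives this construction, and Section 3.2 deduces parts 1 and 2. Sections 3.3 and 3.4 prove part 3.

### 3.1 Lattices That Evaluate Boolean Functions

A *program of size $h$* on input $x\in\mathbb F_2^L$ computes
$$y_1=1,\qquad y_i=x_{t(i)}\cdot\lambda_i(y_1,\dots,y_{i-1})\quad(2\le i\le h),$$
and outputs $\lambda(y_1,\dots,y_h)$. Here $t(i)\in[L]$, and $\lambda_i$ and $\lambda$ are linear forms over $\mathbb F_2$. Steps with $\lambda_i=0$ pad a program to any larger size.

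The next claim is a version of the classical square-root bound on multiplicative complexity; see Boyar et al. (2000).

**Claim 4.** Let $L=2\ell+r$, and write $x=(u,z)\in\mathbb F_2^{2\ell}\times\mathbb F_2^r$. For arbitrary $f_0,\dots,f_r:\mathbb F_2^{2\ell}\to\mathbb F_2$, the function
$$f(u,z)=f_0(u)+\sum_{j=1}^rz_jf_j(u) \tag{3}$$
has a program of size $(r+2)2^\ell$.

*Proof.* First compute the $2^\ell$ multilinear monomials in $u_1,\dots,u_\ell$. Every function of these bits is now a linear form in the computed values. A function of the first $\ell+j$ bits equals $g_0+u_{\ell+j}g_1$, where $g_0$ and $g_1$ depend on one bit fewer. By induction, it takes $2^j-1$ further steps. The total for (3) is $2^\ell+(r+1)(2^\ell-1)+r<(r+2)2^\ell$. ∎

The following lemma is the main step. Boolean values are identified with the real numbers 0 and 1.

**Lemma 5.** Let $L,h,R$ be positive integers with $2^{21}hL^4R^2\le d$. There is a set $P\subseteq\{0,\dots,N\}^d$, partitioned into at least $h\log(2N)/\log(4d)$ blocks of $2^L$ points each, with the following property. The points of each block are indexed by $\mathbb F_2^L$. For every block, and every function $f$ with a program of size $h$, there are lattices $\Lambda_0,\Lambda_1$ and a number $\gamma>0$ such that:

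(a) $D(p,\Lambda_1)-D(p,\Lambda_0)$ equals $\gamma f(x)$ if $p$ is the point of this block indexed by $x$, and equals $0$ for all other $p\in P$;

(b) $\operatorname{cost}(P,\Lambda_0)\le 2\gamma\,2^L/R$.

To prove it, we replace the multiplications of a program by linear constraints whose sparse solutions must compute the correct output.

**Tables.** Put $k=16R$. Choose powers of two $J$ and $q$ with $Lk\le J<2Lk$ and $4LJ\le q<8LJ$. Then
$$64R\le q<256L^2R. \tag{4}$$
Fix distinct $\omega_1,\dots,\omega_L\in\mathbb F_q$. For $x\in\mathbb F_2^L$, let $Q_x\in\mathbb F_q[X]$ be the polynomial of degree less than $L$ with $Q_x(\omega_t)=x_t$ for all $t$.

A *table* is a function $g:\mathbb F_q^2\to\mathbb F_2$. Its arguments are called *cells*, and its rows are the functions $g(\xi,\cdot)$. Let $G_x$ be the indicator of the graph $\{(\xi,Q_x(\xi)):\xi\in\mathbb F_q\}$, so that $|G_x|=q$. Let $W$ be the $\mathbb F_2$-span of all the $G_x$, and let $W_{t,b}$ be the span of those with $x_t=b$.

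For $g=\sum_{x\in A}G_x\in W$ and $0\le j<2J$, define the polynomial $M_j(g)=\sum_{x\in A}Q_x^j$. With the convention $0^0=1$,
$$\deg M_j(g)<2LJ\le q/2,\qquad M_j(g)(\xi)=\sum_{\eta\in\mathbb F_q}g(\xi,\eta)\eta^j. \tag{5}$$
Thus $M_j(g)$ depends only on $g$, and is additive in $g$. Also, $M_0(g)\in\mathbb F_2$ and $M_0(G_x)=1$. Call $g\in W$ *null* if $M_j(g)=0$ for all $j<2J$.

**Claim 6.** Let $g\in W_{t,1}$ and $g'\in W_{t,0}$. If $g+g'$ is null and $|g|\le kq/2$, then $g$ is null.

*Proof.* Write $M_j=M_j(g)=M_j(g')$. Fix $0\le i<k$, and note that $i+J<2J$. If $x_t=b$, then $(X-\omega_t)^J$ divides
$$Q_x^i(Q_x+b)^J=Q_x^{i+J}+bQ_x^i,$$
where the equality holds because $J$ is a power of two. Summing over a representation of $g'$ shows that $(X-\omega_t)^J$ divides $M_{i+J}$. Summing over a representation of $g$ shows that it divides $M_{i+J}+M_i$. Hence it divides $M_i$. Since $\deg M_i<Lk\le J$, we get $M_i=0$.

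At least $q/2$ rows of $g$ contain at most $k$ ones. By (5), the set $Y$ of positions of the ones in such a row satisfies $\sum_{\eta\in Y}\eta^i=0$ for all $0\le i<k$. The Vandermonde vectors $(\eta^i)_{i<k}$ for $\eta\in Y$ are linearly independent, so $Y$ is empty. By (5) again, every $M_j$ has at least $q/2$ roots and degree less than $q/2$. It is therefore zero. ∎

Fix a program of size $h$ for $f$. Call a tuple $\mathbf g=(g_1,\dots,g_h)\in W^h$ *consistent* if, for $2\le i\le h$,
$$g_i\in W_{t(i),1}\qquad\text{and}\qquad g_i+\lambda_i(g_1,\dots,g_{i-1})\in W_{t(i),0}.$$
The consistent tuples form a linear space. The *output* $o(\mathbf g)=M_0(\lambda(\mathbf g))\in\mathbb F_2$ is linear on this space. The *width* of $\mathbf g$ is the number of cells at which some $g_i$ is nonzero.

**Claim 7.** For every $x$, there is a consistent tuple of width $q$ with $g_1=G_x$. Every consistent tuple of width at most $kq/2$ with $g_1=G_x$ has output $f(x)$.

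*Proof.* Let $y_1,\dots,y_h$ be the values of the program on $x$, and consider the tuple $g_i=y_iG_x$. If $x_{t(i)}=1$, then $g_i\in W_{t(i),1}$ and $g_i+\lambda_i(\mathbf g)=0$. If $x_{t(i)}=0$, then $g_i=0$ and $\lambda_i(\mathbf g)\in W_{t(i),0}$. This proves the first assertion.

Now let $\mathbf g$ be as in the second assertion, and put $e_i=g_i+y_iG_x$. The tuple $\mathbf e$ is consistent, and $e_1=0$. Since $G_x=g_1$, each $e_i$ has weight at most the width of $\mathbf g$, hence at most $kq/2$.

Suppose that $e_1,\dots,e_{i-1}$ are null. Then $\lambda_i(\mathbf e)$ is null, and Claim 6 with $g=e_i$ and $g'=e_i+\lambda_i(\mathbf e)$ shows that $e_i$ is null. By induction, $M_0(g_i)=y_i$ for all $i$, so $o(\mathbf g)=f(x)$. ∎

*Proof of Lemma 5.* We first construct Boolean points and binary codes, and then pass to lattices.

**The Boolean points.** Put $n=hq^2$ and $\Gamma=8Rhq$. By (4), $\Gamma\le n$ and $17n\le d$. Regard a tuple $\mathbf U\in W^h$ as a vector in $\mathbb F_2^n$. For $a\in[h]$ and $x\in\mathbb F_2^L$, let $\mathbf U^{a,x}$ have $G_x$ in position $a$ and zero tables elsewhere. Define
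$$p_{a,x}=(E_n(\mathbf U^{a,x}),0,\dots,0)\in\{0,1\}^d.$$
These points are distinct and nonzero, and they do not depend on the program.

**The codes.** Fix $a$ and a program for $f$. For a cell $\zeta$, write $\mathbf g(\zeta)=(g_1(\zeta),\dots,g_h(\zeta))$. For $\beta\in\{0,1\}$, let $C_\beta\subseteq\mathbb F_2^d$ consist of the vectors
$$\Big(E_n(\mathbf U),\ \big(E_h(\mathbf g(\zeta))\big)_{\zeta\in\mathbb F_q^2},\ \underbrace{\beta o(\mathbf g),\dots,\beta o(\mathbf g)}_{\Gamma\text{ times}},\ 0,\dots,0\Big),$$
where $\mathbf U\in W^h$, the tuple $\mathbf g$ is consistent, and $g_1=U_a$. The first three parts have total length $16n+\Gamma\le d$. Each $C_\beta$ is a linear code.

If $a'\ne a$, then $p_{a',x}\in C_\beta$, as witnessed by $\mathbf U=\mathbf U^{a',x}$ and $\mathbf g=0$.

To find the Hamming distance from $p_{a,x}$ to $C_\beta$, call $(\mathbf U,\mathbf g)$ *good* if $\mathbf U=\mathbf U^{a,x}$ and $\mathbf g$ has width at most $kq/2=8Rq$. There are three cases.

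- If $\mathbf U\ne\mathbf U^{a,x}$, the first part contributes at least $2n\ge2\Gamma$, by (2).
- If the width exceeds $8Rq$, the second part contributes at least $2h\cdot8Rq=2\Gamma$.
- If the pair is good, then by Claim 7 the distance is the weight of the second part plus $\beta\Gamma f(x)$.

Let $\tau(x)$ be the least weight of the second part over the good pairs. It does not depend on $\beta$, and Claim 7 gives $\tau(x)\le8hq=\Gamma/R$. Since $\tau(x)+\Gamma\le2\Gamma$, a good pair attains the minimum distance. Hence
$$\operatorname{dist}_{\rm Ham}(p_{a,x},C_\beta)=\tau(x)+\beta\Gamma f(x),\qquad \tau(x)\le\Gamma/R. \tag{6}$$

**The lattices.** For a code $C$, let $\Lambda(C)=\{y\in\mathbb Z^d:y\bmod2\in C\}$; this is Construction A (see Conway and Sloane, 1999). It satisfies $2\mathbb Z^d\subseteq\Lambda(C)\subseteq\mathbb Z^d$, and $D(p,\Lambda(C))=\operatorname{dist}_{\rm Ham}(p,C)$ for every Boolean $p$.

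Put $B=2d$. Let $P$ be the union of the disjoint blocks
$$P_{j,a}=\{B^jp_{a,x}:x\in\mathbb F_2^L\},\qquad a\in[h],\quad0\le j\le\lfloor\log_BN\rfloor.$$
There are $h(1+\lfloor\log_BN\rfloor)\ge h\log(2N)/\log(4d)$ of them. For the block $P_{j,a}$ and the function $f$, take $\Lambda_\beta=B^j\Lambda(C_\beta)$ and $\gamma=B^{2j}\Gamma$. Consider a point $p\in P_{j',a'}$.

- If $(j',a')=(j,a)$, then $D(p,\Lambda_\beta)$ is $B^{2j}$ times the distance in (6).
- If $j'=j$ and $a'\ne a$, then $p$ lies in both lattices.
- If $j'>j$, then $p\in2B^j\mathbb Z^d$, so $p$ again lies in both lattices.
- If $j'<j$, all coordinates of $p$ lie in $[0,B^j/2]$. The origin is then a nearest point of $B^j\mathbb Z^d\supseteq\Lambda_\beta$. Hence $D(p,\Lambda_\beta)=\|p\|^2\le dB^{2j'}$ for both values of $\beta$.

This proves (a). The first case contributes at most $\gamma2^L/R$ to $\operatorname{cost}(P,\Lambda_0)$. Since $h\le d$, the last case contributes at most
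$$\frac{h\,2^L\,d\,B^{2j}}{B^2-1}\le2^LB^{2j}\le\frac{\gamma2^L}{R}.$$
This proves (b). ∎

### 3.2 Lower Bounds On The Size

*Proof of Theorem 3, part 2.* Apply Lemma 5 with $R=\lceil4K\rceil$, $L=2\ell$ and $h=2^{\ell+1}$, where $\ell$ is the largest integer for which $2^{21}hL^4R^2\le d$. For small $c$ we have $\ell\ge1$. Maximality gives $2^\ell=\Omega(d/(K^2\log^4d))$, so
$$|P|=\Omega\!\left(\frac{d^3\log(2N)}{K^6\log^{13}d}\right).$$

Let $(S,v)$ have distortion $K$, and suppose that $S$ omits $m$ points of some block. Let $f$ be the indicator of these points. By Claim 4 with $r=0$, it has a program of size $h$. By Lemma 5(a), each point of $S$ is equally far from the two resulting lattices. Therefore
$$\gamma m\le\operatorname{cost}(P,\Lambda_1)\le\operatorname{cost}_v(S,\Lambda_1)=\operatorname{cost}_v(S,\Lambda_0)\le K\operatorname{cost}(P,\Lambda_0)\le\frac{\gamma2^L}{2}.$$
So $S$ contains at least half of every block. ∎

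To obtain the factor $\varepsilon^{-2}$, we use the variables $z$ in (3). Put
$$R=1,\qquad r=\Big\lfloor2\log\frac1{80\varepsilon}\Big\rfloor,\qquad L=2\ell+r,\qquad h=(r+2)2^\ell,$$
where $\ell$ is the largest integer for which $2^{21}hL^4\le d$. The hypothesis of part 1 ensures that $\ell\ge1$, and maximality gives $h=\Omega(d/\log^4(d/\varepsilon))$. The set $P$ from Lemma 5 thus satisfies
$$|P|\ge\frac{h^3\,2^r}{(r+2)^2}\cdot\frac{\log(2N)}{\log(4d)}=\Omega\!\left(\frac{d^3\log(2N)}{\varepsilon^2\log^{15}(d/\varepsilon)}\right). \tag{7}$$

**Claim 8.** Suppose that $\mu:P\to\mathbb R$ satisfies $\big|\sum_{p}\mu(p)D(p,\Lambda)\big|\le2\varepsilon\operatorname{cost}(P,\Lambda)$ for every $\Lambda$. Then $|\mu(p)|\ge1$ for at most $|P|/4$ points.

*Proof.* Fix a block, and view $\mu$ on it as a function of $x=(u,z)$. For $f$ of the form (3), the lattices of Lemma 5 have costs at most $2\gamma2^L$ and $3\gamma2^L$. Applying the hypothesis to both and using (a) gives $|\sum_x\mu(x)f(x)|\le10\varepsilon2^L$. The complement of $f$ also has the form (3), so
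$$\Big|\sum_x\mu(x)(-1)^{f(x)}\Big|\le20\varepsilon2^L. \tag{8}$$

Let $m_u\le2^r$ be the number of $z$ with $|\mu(u,z)|\ge1$. By Parseval's identity, the average of $\big(\sum_z\mu(u,z)(-1)^{\langle b,z\rangle}\big)^2$ over $b\in\mathbb F_2^r$ equals $\sum_z\mu(u,z)^2\ge m_u$. For each $u$ separately, we can therefore choose $f_1(u),\dots,f_r(u)$, and then the sign bit $f_0(u)$, so that
$$\sum_z\mu(u,z)(-1)^{f(u,z)}\ge\sqrt{m_u}\ge2^{-r/2}m_u\ge80\varepsilon m_u.$$
Summing over $u$ and comparing with (8) gives $\sum_um_u\le2^L/4$. ∎

*Proof of Theorem 3, part 1.* Given an $\varepsilon$-coreset, extend $v$ by zero outside $S$, and apply Claim 8 to $\mu=v-1$. This gives $|S|\ge3|P|/4$.

Given an $\varepsilon$-sketch of $b$ bits, fix its coins so that it succeeds on at least $2/3$ of the subsets of $P$. If two such subsets $P'$ and $P''$ have the same encoding, then $\mu=\mathbf 1_{P'}-\mathbf 1_{P''}$ satisfies the hypothesis of Claim 8. Hence $|P'\triangle P''|\le|P|/4$. A Hamming ball of this radius has at most $2^{0.82|P|}$ elements, so $2^b\ge\frac23\,2^{0.18|P|}$.

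Both bounds now follow from (7). ∎

### 3.3 Bound On The Total Sensitivity

Let $P\subseteq\{0,\dots,N\}^d$ carry positive weights $w$. With the convention $0/0=0$, the *sensitivity* of $p\in P$ is
$$s(p)=\sup_\Lambda\frac{w(p)D(p,\Lambda)}{\operatorname{cost}_w(P,\Lambda)}.$$

**Lemma 9.** For every choice of weights, $\sum_{p\in P}s(p)=O(d\log(dN))$.

*Proof.* We show that each point adds entropy proportional to its sensitivity to a random signed sum.

List the points of positive sensitivity as $p_1,\dots,p_m$, with weights $w_i$ and sensitivities $s_i$, so that $s_i/w_i$ is nondecreasing. Choose $\Lambda_i$ attaining at least half of the supremum that defines $s_i$. Then
$$\sum_{j<i}s_jD(p_j,\Lambda_i)\le\frac{s_i}{w_i}\operatorname{cost}_w(P,\Lambda_i)\le2D(p_i,\Lambda_i). \tag{9}$$
Let $\sigma_1,\dots,\sigma_m$ be independent, where $\sigma_j$ takes each of the values $\pm1$ with probability $s_j/64$ and is zero otherwise. Put $X_i=\sum_{j\le i}\sigma_jp_j$.

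Fix $i$, and let $r_j$ be $p_j$ minus a nearest point of $\Lambda_i$. By (9),
$$\mathbb E\,D(X_{i-1},\Lambda_i)\le\mathbb E\Big\|\sum_{j<i}\sigma_jr_j\Big\|^2=\sum_{j<i}\frac{s_j}{32}D(p_j,\Lambda_i)\le\frac{D(p_i,\Lambda_i)}{16}.$$
Let $A=\{y:D(y,\Lambda_i)<D(p_i,\Lambda_i)/4\}$. Markov's inequality gives $\Pr[X_{i-1}\in A]\ge3/4$. By the triangle inequality in $\mathbb R^d/\Lambda_i$, if $y\in A$ then $y\pm p_i\notin A$. Consequently,
$$\Pr[X_i\in A]\ge\tfrac{31}{32}\cdot\tfrac34>0.7,\qquad \Pr[X_i\in A\mid\sigma_i=b]\le0.25\quad(b=\pm1).$$

Measure entropy in nats. By Pinsker's inequality, the law of $X_i$ given $\sigma_i=b\ne0$ has relative entropy at least $2(0.45)^2>0.4$ with respect to the law of $X_i$. Since $H(X_i\mid\sigma_i)=H(X_{i-1})$,
$$H(X_i)-H(X_{i-1})=I(X_i;\sigma_i)\ge0.4\cdot\frac{s_i}{32}=\frac{s_i}{80}.$$

Put $T=\sum_is_i$. Each coordinate of $X_m$ is an integer with variance at most $TN^2$. An integer random variable of variance $V$ has entropy at most $\frac12\ln(2\pi e(V+1/12))$, as one sees by adding independent uniform noise on $[0,1]$ and comparing with a Gaussian. Hence
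$$T\le80H(X_m)\le40d\ln\big(2\pi e(TN^2+1)\big),$$
which implies $T=O(d\log(dN))$. ∎

### 3.4 Bound On The Number Of Queries

Lattices can be arbitrarily fine or skewed. Even so, about $d^2$ parameters of logarithmic precision describe their behavior on a finite set. The following lemma is proved in Appendix A.

**Lemma 10.** Let $p_1,\dots,p_m\in\{0,\dots,N\}^d$ have positive weights $w_i$, and put $V(m)=d^2(\log(mN)+\log^2d)$. The pairs $(\Lambda,\alpha)$ with $\alpha>0$ can be partitioned into $\exp(O(V(m)))$ classes such that, within a class, each quantity $\min\{1,\alpha w_iD(p_i,\Lambda)\}$ varies by at most $1/m$.

*Proof of Theorem 3, part 3.* We use repeated halving, in the manner of Chazelle and Matoušek (1996). Let $T=\Theta(d\log(dN))$ be the bound of Lemma 9. Suppose that the current weighted set $(S,w)$ has $m\ge2T$ points, and put $\tau=2T/m$. The set $I$ of points with sensitivity at most $\tau$ has size at least $m/2$.

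For a lattice of positive cost, let $y_i=w_iD(p_i,\Lambda)/\operatorname{cost}_w(S,\Lambda)$. Then $y_i\le\tau$ on $I$, and so $\sum_{i\in I}y_i^2\le\tau$. Apply Lemma 10 with $\alpha=1/(\tau\operatorname{cost}_w(S,\Lambda))$, for which the truncation has no effect on $I$. It yields $\exp(O(V(m)))$ representatives among the vectors $(y_i)_{i\in I}$, such that every such vector is within $\ell_1$-distance $\tau$ of a representative.

By Hoeffding's inequality and a union bound over the representatives, there are signs $(\sigma_i)_{i\in I}$ such that, for all these lattices,
$$\Big|\sum_{i\in I}\sigma_iy_i\Big|\le O\big(\sqrt{\tau V(m)}\big)+\tau=O\big(\sqrt{TV(m)/m}\big). \tag{10}$$
After negating all signs if necessary, at least half of them are $-1$. Replace $w_i$ by $(1+\sigma_i)w_i$ on $I$. At most $3m/4$ points keep positive weight. Every positive cost changes by a relative amount bounded by (10), and zero costs remain zero.

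Start from $P$ with unit weights, and repeat until at most
$$m_0=C\varepsilon^{-2}Td^2\big(\log(N/\varepsilon)+\log^2d\big)$$
points remain. The sizes decrease geometrically, so the errors (10) sum to
$$O\big(\sqrt{TV(m_0)/m_0}\big)=O\big(\varepsilon\sqrt{(\log C)/C}\big).$$
For a large constant $C$, this sum is at most $\varepsilon/2$, and the compounded error is at most $\varepsilon$. ∎

## 4 REMARKS AND EXTENSIONS

**Constrained optimization.** The lower bound also applies if the coreset is only used to choose among feasible grids. Take the input from part 2 of Theorem 3, and any weighted subset with fewer than half its points. The proof produces two lattices with equal costs on the subset, although their true costs differ by a factor greater than $K$. When these two form the feasible set, an optimal solution for the subset need not be a $K$-approximation.

**The hard queries are not degenerate.** Each lattice used in the lower bounds is a scalar multiple of a lattice between $2\mathbb Z^d$ and $\mathbb Z^d$. Moreover, $C_0$ and $C_1$ have the same dimension, so the two lattices being compared have the same determinant.

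**Distance to a linear code.** For $N=1$, the proof uses only Hamming distances to binary linear codes. Thus, in the range of part 1, preserving $\sum_{p\in P}\operatorname{dist}_{\rm Ham}(p,C)$ for all linear codes $C\subseteq\mathbb F_2^d$ takes $d^3/\varepsilon^2$ points in the worst case, up to polylogarithmic factors. For codes of codimension one, the problem is equivalent to code sparsification, and $O(d/\varepsilon^2)$ points suffice (Basu et al., 2026).

**Streaming.** The final memory state of a one-pass algorithm is a sketch. Part 1 therefore bounds the memory of every such algorithm that supports all lattice queries, whether or not it stores input points.

## 5 CONCLUSION, NOVELTY, AND FUTURE WORK

**Conclusion.** The polylogarithmic dependence on $N$ found by Maalouf et al. (2022) extends to the true rounding error in every dimension. The dependence on the dimension, which is linear for the sine cost, becomes cubic. Allowing any subpolynomial distortion does not reduce this exponent.

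**Novelty.** The main new step is Lemma 5, which encodes arbitrary Boolean functions of nearly $d^2$ points in lattice distances, separately on nearly $d$ blocks. Its ingredients have predecessors.

Tables of polynomial graphs, with power sums and anchor points, come from the recent polynomial-factor hardness reductions for lattice problems. To our knowledge, the idea originates in OpenAI's 2026 reduction for the closest vector problem; see Hair and Sahai (2026) and Kudria and Luo (2026) for related constructions. Claim 6 is a variant with a direct proof that needs no algebraic reconstruction. Fourier arguments for a factor $\varepsilon^{-2}$ are familiar from sketching lower bounds (Li et al., 2021). Entropy increments are a standard tool for random walks on groups (Erschler and Karlsson, 2010).

**Future work.** Three questions remain.

(i) Our upper and lower bounds differ by one factor of $\log N$, in addition to powers of $\log(d/\varepsilon)$. Which dependence on $N$ is correct?

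(ii) What is the optimal size when the distortion is a fixed power of $d$? We do not expect the factor $K^6$ to be tight.

(iii) Our upper bound proves existence only. Can a coreset of comparable size be computed efficiently?

## A PROOF OF TECHNICAL RESULTS

### A.1 Proof of Lemma 10

Given $(\Lambda,\alpha)$, choose a basis as in Theorem 2. Let $F$ be the matrix with unit columns $b_j/\|b_j\|$. Let $\theta_j\in[0,1)^d$ be $b_j^*$ reduced modulo $\mathbb Z^d$, and put $\nu_j=1/(\sqrt\alpha\,\|b_j\|)$. Define the arithmetic progressions
$$Y_{ij}=\frac{\sqrt{w_i}}{\nu_j}\big(\langle\theta_j,p_i\rangle+\mathbb Z\big).$$
We have $p_i=\sum_j\langle b_j^*,p_i\rangle b_j$. Since $p_i$ is integral, $\langle b_j^*,p_i\rangle\equiv\langle\theta_j,p_i\rangle\pmod 1$. Hence
$$\psi_i:=\sqrt{\alpha w_iD(p_i,\Lambda)}=\min\{\|Fy\|:y\in Y_{i1}\times\dots\times Y_{id}\}.$$
Moreover, $y_j=\|b_j\|\langle b_j^*,Fy\rangle$, so $\|y\|_\infty\le\kappa\|Fy\|$ for every $y$.

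**The classes.** Put $\rho=1/(4d^2m)$, and divide $[-\kappa,\kappa]$ into closed intervals of length $\rho$. The class of $(\Lambda,\alpha)$ records:

- every entry of $F$, rounded down to a multiple of $\rho/\kappa$;
- for every $i$ and $j$, which of the intervals meet $Y_{ij}$.

Consider two pairs in one class, and mark the second by primes. Suppose that $\psi_i\le1$, and let $y$ attain it. Then $y\in[-\kappa,\kappa]^d$, so there is $y'\in\prod_jY'_{ij}$ in the same cube with $\|y-y'\|_\infty\le\rho$. Therefore
$$\psi_i'\le\|Fy\|+\|F(y'-y)\|+\|(F'-F)y'\|\le\psi_i+d\rho+d^{3/2}\rho\le\psi_i+\frac1{2m}.$$
By symmetry, $\min\{1,\psi_i\}$ and $\min\{1,\psi_i'\}$ always differ by at most $1/(2m)$. Their squares differ by at most $1/m$, as required.

**The number of classes.** The rounded matrix has at most $(2\kappa/\rho+1)^{d^2}$ possible values. Now fix $j$. If $\rho\nu_j\ge\sqrt{w_i}$, then $Y_{ij}$ meets every interval. Otherwise, it meets $[a,a+\rho]$ exactly when
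$$a\nu_j\le\sqrt{w_i}\big(\langle\theta_j,p_i\rangle+z\big)\le(a+\rho)\nu_j$$
for some integer $z$. Any such $z$ satisfies $|z|\le dN+\kappa/\rho$.

The record for this $j$ is thus determined by the signs of a fixed list of $M=(mdN\kappa)^{O(1)}$ affine functions of $(\theta_j,\nu_j)\in\mathbb R^{d+1}$. An arrangement of $M$ hyperplanes in $\mathbb R^{d+1}$ has at most $(2M+1)^{d+1}$ faces. The total number of classes is therefore at most
$$(2\kappa/\rho+1)^{d^2}(2M+1)^{d(d+1)}=\exp\big(O(d^2(\log(mN)+\log^2d))\big).\qquad∎$$
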